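# Optimal High-Probability Regret for Adversarial Bandits with an Unknown Number of Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the regret that can be guaranteed *with high probability* in the adversarial bandit problem with shifting, for rewards fixed in advance. With $K$ alternatives and $T$ trials, our algorithm has regret $O\big(\sqrt{KT(S+\ln(1/\delta))}\big)$ with probability $1-\delta$ against the best schedule with $S$ segments. It does not know $S$, and the bound holds for all $S$ at once. No algorithm achieves a better order, even if it knows $S$.

Earlier square-root bounds with high probability, beginning with the bound $O\big(\sqrt{KTS\ln(KT/\delta)}\big)$ of Auer (2002), need $S$ as an input and multiply it by a logarithm. For unknown $S$ such a bound was available only in expectation. If the rewards react to its past choices, our algorithm retains Auer's guarantees up to a constant factor.

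**Keywords:** Online Learning, Bandit Problem, Shifting, High-Probability Bounds, Minimax Regret

## 1. Introduction

We study an algorithm that must keep up with a changing best alternative while it sees only the rewards of its own choices. To notice a change it has to return to alternatives that looked poor. How often it should do so depends on the number of changes, which is rarely known. Since these returns are randomized, we also want them to work in almost every run and not just on average.

The algorithm ShiftBand of Auer (2002, Theorem 1) meets the second demand, provided that it is told the number of segments $S$. We improve that theorem in three respects. The number $S$ is no longer an input, the confidence term $\ln(1/\delta)$ is added to $S$ instead of multiplying it, and the logarithms of $K$ and $T$ disappear. These improvements concern rewards fixed in advance. For the first one this restriction is unavoidable (Marinov and Zimmert, 2021).

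Our algorithm pays for faster adaptation with rewards that it has won over a base algorithm. This principle is due to Zhang (2026), and Qian and Wei (2026) pursue a related idea for deterministic losses. Random checks followed by restarts appear in Auer et al. (2019) and Wei and Luo (2021). Our contribution is a procedure that turns any sufficiently large regret of the base algorithm into a profit with constant probability, *whatever state the procedure is in*, and that loses only constant factors in doing so. Because the state does not matter, repeated failures are exponentially unlikely.

Section 2 explains the underlying idea with a single uncertain alternative. Section 3 states the results and derives them from two properties of the procedure. Section 4 constructs the procedure and proves these properties.

## 2. Ladder Indices for the One-Armed Problem

Suppose that a safe alternative has known rewards, and that a risky one pays $z_t\in[-1,1]$ more in trial $t$. While playing safe, start a test of the risky alternative with probability $q$ in each trial. Continue the test as long as the sum of the $z_t$ since its start is positive. This is the test of Page (1954) with skipped observations (compare Banerjee and Veeravalli, 2013).

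A test loses at most 1, however long it lasts. What it can win follows from a classical fact about ladder indices (see Feller, 1971).

**Lemma 1** *Let $z_1,\dots,z_d\le 1$ be reals whose sum is at least the positive integer $r$. Then there are indices $a_1<\dots<a_r$ such that, for each $l$, all sums $z_{a_l}+\dots+z_b$ with $b\ge a_l$ are positive, and $z_{a_l}+\dots+z_d\ge r-l+1$.*

**Proof.** Let $Q_b=z_1+\dots+z_b$ and $a_l=1+\max\{b\ge0: Q_b\le l-1\}$. Then $a_l\le d$, and $Q_b>l-1\ge Q_{a_l-1}$ for all $b\ge a_l$. Together with $Q_d\ge r$ this gives both claims about sums. Since $Q_{a_l}\le l$, we have $a_{l+1}>a_l$. $\square$

An interval on which the risky alternative gains $r$ thus contains $r$ trials from which a test survives to the end of the interval. If the rewards are fixed in advance, so are these trials. The probability of missing the first $l$ of them is at most $(1-q)^l$. This holds whether the gain arrives quickly or slowly, and regardless of what happened before the interval.

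## 3. The Adversarial Bandit Problem with an Unknown Number of Shifts

In trial $t=1,\dots,T$ the algorithm selects $i(t)\in\{1,\dots,K\}$, where $K\ge2$. Of the rewards $x_1(t),\dots,x_K(t)\in[0,1]$ it sees only $x_{i(t)}(t)$. A *schedule* is a sequence of alternatives $j(1),\dots,j(T)$. Its *segments* are the maximal intervals on which it is constant, and a *shift* separates two segments. The regret is

$$R_S(T)=\max_j\sum_{t=1}^T\big(x_{j(t)}(t)-x_{i(t)}(t)\big),$$

where $j$ ranges over the schedules with at most $S$ segments. The rewards are *oblivious* if they are fixed in advance. They are *adaptive* if those of trial $t$ may depend on $i(1),\dots,i(t-1)$.

For known $S$, Auer et al. (2002) obtained expected regret $O(\sqrt{KTS\ln(KT)})$. Auer (2002) proved that, with probability $1-\delta$,

$$R_S(T)\le 11\sqrt{KTS\ln(T^3K/\delta)}. \tag{1}$$

If his algorithm is tuned for $S_0$ segments, the factor $11\sqrt S$ becomes $8\sqrt{S_0}+3S/\sqrt{S_0}$ (his Theorem 2). Audibert and Bubeck (2010) and Neu (2015) sharpened (1). Tuned with $S$ and $\delta$, this line of analysis gives order $\sqrt{KT(S\ln(eKT/S)+\ln(1/\delta))}$.

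For unknown $S$, Marinov and Zimmert (2021) showed that regret $\tilde O(\sqrt{KTS})$ for all $S$ is impossible with adaptive rewards. For oblivious rewards, Zhang (2026) recently achieved expected regret $O(\sqrt{KTS}\ln^4T)$ for all $S$. Such a bound says little about a single run. The regret can be negative, so not even Markov's inequality applies.

### 3.1 The Algorithm

Algorithm ShiftEarn (Figure 1) works in epochs. An epoch of *level* $m$ has maximal length $n$ and unit of regret $A$, where

$$n=K4^m,\qquad A=K2^m=\sqrt{Kn}.$$

Two subroutines share its trials. The first, Base (Figure 2), is an implicitly normalized forecaster (Audibert and Bubeck, 2010) with implicit exploration (Kocák et al., 2014; Neu, 2015). It leaves a random half of the trials free.

The second, Scout, uses the free trials to try to outperform Base. It records its profit in a nondecreasing counter $V$ and is described in Section 4. A large profit pays for a restart with a shorter epoch. At levels $m\le6$ the counter stays at 0, so the level never becomes negative.

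> **Algorithm ShiftEarn**
>
> **Parameters:** $T$, a real $L\ge1$, and an absolute constant $\Theta\ge1$ fixed in Section 3.2.
>
> **Initialization:** Let $M\ge0$ be the least integer with $K4^M\ge T/L$. Set $m=M$.
>
> **Repeat** until trial $T$ has been played:
>
> 1. Start an epoch with fresh copies of Base and Scout at level $m$.
> 2. Run Base in each trial. Hand each free trial, with the distribution $p(t)$, to Scout.
> 3. As soon as $V\ge\Theta A$ after a trial, the epoch *succeeds*. Set $m:=m-1$.
> 4. After $n$ trials without success the epoch *expires*. Set $m:=\min\{m+1,M\}$.

*Figure 1: Algorithm ShiftEarn*

> **Algorithm Base**
>
> **Initialization:** Let $\phi(D)=1/(K\sinh^2D)$, and $D_i=\operatorname{arsinh}1$ for all $i$.
>
> **In each trial $t$:**
>
> 1. Set $p_i(t)=\phi(D_i)$ and $\hat\ell_i(t)=0$ for all $i$.
> 2. With probability $1/2$ declare the trial *free*. Otherwise play $i$ drawn from $p(t)$, and if $p_i(t)\ge1/A$ set
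> $$\hat\ell_i(t)=\frac{1-x_i(t)}{p_i(t)/2+1/A}.$$
> 3. Add $(\hat\ell_i(t)-\lambda_t)/A$ to every $D_i$. Here $\lambda_t\ge0$ is the number for which the new values are positive and satisfy $\sum_i\phi(D_i)=1$.

*Figure 2: Algorithm Base*

Throughout, $c$ denotes positive absolute constants, not always the same one.

**Theorem 2** *Let the rewards be oblivious and $0<\delta\le1/2$. If* ShiftEarn *is run with $L=\ln(2/\delta)$, then with probability at least $1-\delta$,*

$$R_S(T)\le c\sqrt{KT\,\big(S+\ln(1/\delta)\big)}\qquad\text{for all } S=1,\dots,T. \tag{2}$$

This is the case $y=L$ of the first part of the next theorem, which bounds the whole tail of the regret.

**Theorem 3** *Let* ShiftEarn *be run with any $L\ge1$, and let $y\ge0$.*

*(a) For oblivious rewards, with probability at least $1-2e^{-y}$,*

$$R_S(T)\le c\sqrt{KT/L}\,\Big(\sqrt{S(L+y)}+L+y\Big)\qquad\text{for all }S.$$

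*(b) For adaptive rewards, with probability at least $1-e^{-y}$,*

$$R_S(T)\le c\sqrt{KT/L}\,\big(S\ln(KT)+L+y\big)\qquad\text{for all }S.$$

With $L=S_0\ln(KT/\delta)$, part (b) recovers Auer's Theorems 1 and 2 up to the constant, including their validity for adaptive rewards. With $L=1$ the algorithm knows neither $S$ nor $\delta$. Part (a) then gives order $\sqrt{KTS\ln(1/\delta)}+\sqrt{KT}\ln(1/\delta)$ for every $\delta\le 1/2$.

Known lower bound arguments show that (2) cannot be improved. We give the details in Appendix A.

**Proposition 4** *There is a constant $c_0>0$ with the following property. If $\delta\le c_0$ and $K(S+\ln(1/\delta))\le c_0T$, then for every algorithm there are oblivious rewards for which $R_S(T)\ge c_0\sqrt{KT(S+\ln(1/\delta))}$ with probability at least $\delta$.*

**Remark 5** *The horizon need not be known. Run* ShiftEarn *on consecutive periods of lengths $2^a$, $a\ge0$, with $L=\ln(4^{a+1}/\delta)$. Apply Theorem 3(a) with $y=L$ to every prefix of every period, padded with zero rewards. A union bound shows that, with probability at least $1-\delta$, we have $R_S(t)\le c\sqrt{Kt(S+\ln(t/\delta))}$ for all $t$ and all $S$.*

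### 3.2 Proof of Theorem 3

We fix a schedule $j$ and first consider one epoch. If the schedule does not shift in it, Base has regret of order $A$ (Lemma 7), which a success more than repays (Lemma 8). If the schedule shifts, Base may do badly, but then the epoch soon succeeds (Lemma 9). Lemma 10 combines these facts. Finally we sum over the epochs, using that their maximal lengths add up to $O(T)$.

We need the following standard inequalities.

**Lemma 6** *Let $X_1,X_2,\dots$ be a finite adapted sequence with conditional means $\mu_t$. Each maximum below exceeds $y$ with probability at most $e^{-y}$.*

*(a) If $X_t\in[0,1]$: $\ \max_u\sum_{t\le u}(X_t-2\mu_t)$ and $\max_u\sum_{t\le u}(\mu_t/2-X_t)$.*

*(b) If $|X_t|\le2$, $\mu_t=0$, and there are at most $A^2$ terms: $\ \max_u\sum_{t\le u}X_t/A-2$.*

**Proof.** Apply the maximal inequality for nonnegative supermartingales. For (a) use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For (b), Hoeffding's lemma bounds the conditional mean of $e^{X_t/A}$ by $e^{2/A^2}$. $\square$

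All statements about an epoch are conditional on the history before it. Until $\Theta$ is fixed, constants $c$ do not depend on $\Theta$, whereas constants written with a capital $C$ may.

A variable $Y\ge0$, determined by the end of the epoch, is *light* if $\mathbf E\,e^{Y/c}\le2$. Absolute constants and the positive parts of the maxima in Lemma 6 are light. By convexity, so is a sum of a bounded number of light variables.

The *baseline reward*, and the *advantage* of the schedule on a set $W$ of trials, are

$$x_0(t)=\sum_{i=1}^Kp_i(t)x_i(t),\qquad \operatorname{adv}(W)=\sum_{t\in W}\big(x_{j(t)}(t)-x_0(t)\big).$$

Let $E$ be the set of trials of the epoch, and $s$ the number of shifts between them.

**Lemma 7** *For adaptive rewards, $\operatorname{adv}(E)\le A\,(Y+(m+3)s)$ with a light $Y$.*

The proof is in Appendix A. The next two lemmas are proved in Section 4.3.

**Lemma 8** *For adaptive rewards, at the end of the epoch $\sum_{t\in E}(x_{i(t)}(t)-x_0(t))\ge V/4-AY$ with a light $Y$.*

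**Lemma 9** *For every $\Theta\ge1$ there is a $C$ with the following property. Run* Scout*, without stopping it, on a fixed sequence of at most $n$ trials with fixed rewards and fixed distributions $p(t)$. Let $W$ be an interval of this sequence on which the schedule has $\sigma$ segments and $\operatorname{adv}(W)\ge CA\sqrt\sigma$. Then, given any history before $W$, with probability at least $1/8$ we have $V\ge\Theta A$ at the end of $W$.*

Let $\rho=\sum_{t\in E}(x_{j(t)}(t)-x_{i(t)}(t))$. Let $\chi=1$ if the epoch succeeds, and $\chi=0$ otherwise.

**Lemma 10** *There is a light $Y$ such that, for adaptive rewards,*

$$\rho/A\le Y-\Theta\chi/4+(m+3)s. \tag{3}$$

*For oblivious rewards there is also an integer variable $Z\ge1$, with $\mathbf P\{Z>z\}\le(7/8)^z$ for $z=1,2,\dots$, such that*

$$\rho/A\le Y-\Theta\chi/4+C_1\sqrt{Z(s+Z)}\;\mathbf 1\{s\ge1\}. \tag{4}$$

**Proof.** Lemmas 7 and 8 give (3), and hence (4) when $s=0$.

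Let the rewards be oblivious. Base does not depend on Scout, so we may condition on its run continued to the maximal length of the epoch. This fixes the input of Scout. Split this input from the left into *windows*. Each window is the shortest next interval that satisfies the hypothesis of Lemma 9, and the last window may be incomplete.

Let $Z$ be the number of windows begun during the epoch, or 1 if there is none. If $Z>z$, then $z$ windows ended with $V<\Theta A$. By Lemma 9 this has probability at most $(7/8)^z$.

By minimality, a window or a prefix of a window with $\sigma$ segments has advantage at most $CA\sqrt\sigma+1$. The parts of the windows inside $E$ have at most $s+Z$ segments in total. By the Cauchy–Schwarz inequality, the set $F$ of free trials in $E$ satisfies

$$\operatorname{adv}(F)\le(C+1)A\sqrt{Z(s+Z)}.$$

Now drop the conditioning. Each trial is free with probability $1/2$, so $\operatorname{adv}(E)-2\operatorname{adv}(F)$ is a stopped martingale. By Lemma 6(b) it is at most $A$ times a light variable. Lemma 8 then gives (4). We take for $Y$ the sum of the light variables used. $\square$

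**Proof of Theorem 3.** If $M=0$, then $T\le\sqrt{KTL}$ and both bounds are trivial. Otherwise $A^*:=K2^M<2\sqrt{KT/L}$. Index the epochs by $e$, and put $r_e=A_e/A^*\le1$.

Let $u_m$ and $d_m$ count the epochs of level $m$ that succeed and expire, respectively. The level starts at $M$ and changes by at most one at a time. Hence $d_{m-1}\le u_m\le d_{m-1}+1$ for $1\le m\le M$. The expired epochs occupy at most $T\le LK4^M$ trials, so their values $r_e^2$ sum to at most $L$. In particular $d_M\le L$. At most one epoch is cut off by the horizon. Therefore

$$\sum_er_e^2\le5L+3,\qquad \sum_er_e\le\tfrac32\sum_er_e\chi_e+L+1. \tag{5}$$

Let $c_1\ge1$ be an absolute constant with $\mathbf E\,e^{Y_e/c_1}\le2$ in Lemma 10. It does not depend on $\Theta$, and we now fix $\Theta=6c_1$. By Jensen's inequality, $e^{r_eY_e/c_1-r_e}$ has conditional mean at most 1. So with probability at least $1-e^{-y}$ we have $\sum_er_eY_e\le c_1(\sum_er_e+y)$. By (5) this implies

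$$\sum_er_e\,(Y_e-\Theta\chi_e/4)\le c_1(L+1+y). \tag{6}$$

*Part (b).* Let the schedule have at most $S$ segments, so that $\sum_es_e\le S$. By (3) and (6), with probability at least $1-e^{-y}$ the regret against it is at most

$$A^*\big(c_1(L+1+y)+(M+3)S\big).$$

There are at most $(KT)^S$ such schedules. Replace $y$ by $y+S\ln(2KT)$ and sum the failure probabilities over all schedules and all $S$. Since $M+3\le c\ln(KT)$, this proves (b).

*Part (a).* Put $z_e=r_eZ_e$, $\psi_e=\min\{z_e,z_e^2\}$ and $\Psi=\sum_e\psi_e$. We have $r_ez_e\le\psi_e$ and $z_e\le\sqrt{\psi_e}+\psi_e$. Hence, if $s_e\ge1$,

$$r_e\sqrt{Z_e(s_e+Z_e)}\le\sqrt{s_er_ez_e}+z_e\le2\sqrt{s_e\psi_e}+\psi_e.$$

By (4), (6) and the Cauchy–Schwarz inequality, the regret against the schedule is at most

$$A^*\big(c_1(L+1+y)+C_1(2\sqrt{S\Psi}+\Psi)\big).$$

To bound $\Psi$ we use $e^x\le1+xe^x$ and the tail of $Z_e$. Given the history before epoch $e$,

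$$\mathbf E\,e^{\psi_e/16}\le1+\frac{r_e^2}{16}\,\mathbf E\big[Z_e^2e^{Z_e/16}\big]\le e^{cr_e^2}.$$

With (5), it follows that $\Psi\le c(L+y)$ with probability at least $1-e^{-y}$. This proves the bound in (a) against one fixed schedule.

Call that bound $B(S)$, and let $X_S$ be the total reward of the best schedule with at most $S$ segments. Both quantities are deterministic. Apply the result to a best schedule for the $S$ that maximizes $X_S-B(S)$. On the resulting event the algorithm collects at least $X_S-B(S)$ for every $S$. $\square$

## 4. Collecting Profit Against a Baseline

An advantage of order $A\sqrt\sigma$, spread over $\sigma$ segments, amounts to about $A/\sqrt\sigma$ per segment. Scout has to profit from it for every $\sigma$, while losing only $O(A)$ when there is no advantage. We first treat portions of one size and then combine all sizes.

### 4.1 An Algorithm for a Single Scale

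Algorithm Detect (Figure 3) proceeds in steps. In step $t$ it *nominates* at most one alternative $i$ and receives a signal $\xi_i(t)\in[-1,1]$. We call the sum of the received signals its *yield*. From time to time it raises an alarm, which stands for a profit of $P$.

The algorithm screens all alternatives by the test of Section 2. An alternative that passes receives its winnings as a balance, and is then nominated with probability proportional to the square of that balance. A tax keeps the sum of these probabilities at most 1. This rule resembles the polynomial forecaster of Audibert and Bubeck (2010). Because it is written in terms of balances, it risks only what has already been won.

> **Algorithm Detect**
>
> **Parameters:** A prize $P>0$ and an intensity $\pi\in(0,1]$. Let $h=P/K$ and $N=Kh^2$.
>
> **Initialization:** All alternatives are asleep, all balances $v_i$ are 0, and $b=0$.
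>
> **In each step:**
>
> 1. Do (a) or (b), each with probability $1/2$.
>
>    (a) *Test.* Draw $i$ uniformly, and toss a coin with bias $\min\{1,\pi/h\}$. If it shows heads and $i$ is asleep, wake $i$ with score $u_i=0$. If $i$ is now awake, nominate it, add the signal to $u_i$, and check the score. If $u_i\le0$, put $i$ to sleep. If $u_i\ge h$, put $i$ to sleep and *promote* it by setting $v_i:=\max\{v_i,h\}$.
>
>    (b) *Bet.* Nominate at most one alternative, choosing each $i$ with $v_i\ge1$ with probability $v_i^2/N$. Add the signal to its balance.
>
> 2. If $\sum_iv_i^2>N$, replace each $v_i$ by $v_i'=v_i/(1+\lambda v_i/N)$, where the *tax* $\lambda>0$ is such that $\sum_i(v_i')^2=N$. Add $\lambda$ to $b$.
> 3. Toss a coin with bias $\min\{1,256\pi/N\}$. If it shows heads or $b\ge P$, raise an *alarm* and set $b:=0$.

*Figure 3: Algorithm Detect*

### 4.2 Analysis of Algorithm Detect

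We first check that alarms are paid for. We charge a *subsidy* of 1 whenever the coin in 1(a) shows heads, and a subsidy of $P$ whenever the coin in 3 shows heads.

**Lemma 11** *For any signals, the yield plus the total subsidy is always at least $P$ times the number of alarms. The subsidy of a step is at most $P+1$ and has conditional mean at most $257\pi K/P$.*

**Proof.** A test yields at least $h$ if it ends in a promotion, at least $-1$ if it ends otherwise, and a positive amount if it is still running. A promotion raises the total balance by at most $h$. A tax $\lambda$ lowers the total balance by

$$\sum_i(v_i-v_i')=\frac\lambda N\sum_iv_iv_i'\ge\lambda.$$

Balances never become negative. Hence the total tax is at most the yield plus the number of wake-ups. Each alarm is matched by a tax of at least $P$ or by a subsidy of $P$. Finally, the mean subsidy of a step is at most $\pi/h+256\pi P/N=257\pi K/P$. $\square$

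Next we show that an advantage causes an alarm, from any state.

**Lemma 12** *Start* Detect *in any reachable state, and consider a fixed interval of steps. Suppose that the signal vectors $\xi(t)$ of these steps are independent of each other and of the coins of* Detect*. If $\sum_t\mathbf E\,\xi_i(t)\ge32P$ for some $i$, then an alarm occurs in the interval with probability at least $\pi/8$.*

**Proof.** Write $a_t=\mathbf E\,\xi_i(t)$. Pass to a minimal subinterval on which the $a_t$ sum to at least $32P$, and condition on the history before it. By minimality its partial sums $Q_t$ are positive.

If the subinterval has more than $N/256$ steps, the coin in step 3 gives an alarm with probability at least $1-e^{-\pi}\ge\pi/2$. So assume that it has at most $N/256$ steps. It has at least $32P$ steps, and therefore $h\ge2^{13}$.

*Promotion.* Let $t_1$ be the first step with $Q_{t_1}\ge16P$. Consider the steps up to $t_1$ in which a test draws $i$, whether or not $i$ is awake. The sum of $\xi_i(t)$ over these steps has mean at least $16P/(2K)=8h$ and variance at most $N/(512K)=h^2/512$. By Chebyshev's inequality it is at least $4h$ with probability at least $1/2$.

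On this event, Lemma 1 with $r=2\lceil h\rceil$ provides $\lceil h\rceil$ of these steps from which the running sum stays positive and reaches $h$. These steps do not depend on the wake-up coins. If the coin shows heads in one of them, then $i$ is awake there with a nonnegative score, and so it is promoted by step $t_1$. Thus $i$ is promoted by step $t_1$ with probability at least $\frac12(1-e^{-\pi})\ge\pi/4$.

*Growth.* Condition on the history up to the first promotion of $i$ in the subinterval, at a step $t_0\le t_1$. Put $D=N/v_i$. Just after the promotion, $D\le P$. A tax $\lambda$ adds $\lambda$ to $D$, and further promotions cannot increase $D$.

Suppose that $D\le32P$ at the start of step $t$, so that $v=v_i\ge h/32\ge2$. With probability $v^2/(2N)$ there is a bet on $i$. With $\xi=\xi_i(t)$, it changes $D$ by

$$X_t=-\frac{N\xi}{v(v+\xi)}=-\frac{N\xi}{v^2}+\frac{N\xi^2}{v^2(v+\xi)}.$$

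Set $X_t=0$ if there is no such bet. Since $v+\xi\ge v/2$, the conditional moments satisfy

$$\mathbf E_tX_t\le-\frac{a_t}2+\frac1v\le-\frac{a_t}2+\frac{32P}N,\qquad \mathbf E_tX_t^2\le\frac{2N}{v^2}\le\frac{2(32P)^2}N.$$

Stop the martingale $\sum(X_t-\mathbf E_tX_t)$ after the first step that ends with $D>32P$. Its variance is at most $8P^2$. By Kolmogorov's inequality it stays below $4P$ with probability at least $1/2$.

Suppose that this happens and that no alarm occurs. Then the total tax is less than $P$. Up to and including the stopping step,

$$D\le P+P+\frac P8+4P-\frac{Q_t-Q_{t_0}}2<7P-\frac{Q_t-Q_{t_0}}2.$$

We have $Q_t>0$ and $Q_{t_0}<16P+1$, so the right side is below $16P$ and the martingale is never stopped. In the last step $Q_t-Q_{t_0}>16P-1$, which gives $D<0$. This is impossible. Hence the promotion is followed by an alarm with probability at least $1/2$. $\square$

### 4.3 Combining the Scales

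At level $m$, Scout (Figure 4) has the *scales* $k=0,\dots,m-7$, and none if $m\le6$. Scales with larger $k$ are called finer. Their parameters are

$$A_k=2^{-k}A,\qquad w_k=\frac{2^{-k/4}}{16},\qquad \pi_k=2^{-7k/4},\qquad \tau_k=K4^{m-k-7}.$$

Note that $\sum_kw_k\le1/2$ and $\sum_k\sqrt{w_k}\le4$.

Each scale has two copies of Detect. The *slow* copy is cheap enough to run all the time. The *fast* copy runs only during blocks of trials, and each block must be bought with a token. The slow copy only has to supply one token at a good moment. From then on the fast copy earns its own tokens.

> **Algorithm Scout**
>
> **Initialization:** Set $V=0$. Scale $k$ has a slow copy Detect$(w_kA_k,\pi_k)$, a fast copy Detect$(A_k,1)$, and no tokens.
>
> **Each trial** enters at the finest scale. When it reaches scale $k$:
>
> 1. If no block is running and a token is in stock, spend the token. This starts a *block*, consisting of this trial and the next $\tau_k-1$ trials that reach scale $k$.
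> 2. With probability $w_k$ give the trial to the slow copy. Otherwise give it to the fast copy if a block is running, and pass it to scale $k-1$ if not.
> 3. The slow copy makes a step, and so does the fast copy if a block is running. A copy that was not given the trial receives signal 0.
>
>    If the copy that was given the trial nominates $i$, toss a fair coin. On heads play $i$ and return the reward as the signal. On tails play a draw from $p(t)$ and return minus the reward.
>
> 4. An alarm of the fast copy earns a token. An alarm of the slow copy earns a token with probability $w_k$. For each token earned, add $A_k$ to $V$.
>
> If no scale plays an alternative in the trial, play a draw from $p(t)$.

*Figure 4: Algorithm Scout*

**Proof of Lemma 8.** Let $\xi_t$ be the total of the signals received in trial $t$. At most one of them is nonzero. The variable $x_{i(t)}(t)-x_0(t)-\xi_t$ has absolute value at most 2 and conditional mean 0. Indeed, when a nomination of $i$ is served, both the signal and the reward in excess of $x_0(t)$ have mean $(x_i(t)-x_0(t))/2$. In all other trials the algorithm plays from $p(t)$. By Lemma 6(b) it therefore suffices to bound the total yield from below.

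Let $\Pi$ be the sum of the prizes of all alarms, and $U$ the total subsidy. By Lemma 11 the total yield is at least $\Pi-U$. An alarm increases $V$ by at most $A$, and the mean increase equals its prize. So Lemma 6(a) gives $V\le2\Pi+AY_1$ with a light $Y_1$.

The conditional means of the subsidies of the slow copies add up to at most

$$\sum_k\frac{257\,\pi_kKn}{w_kA_k}=257\cdot16\,A\sum_k2^{-k/2}\le cA.$$

For the fast copy at scale $k$, one block contributes at most $257K\tau_k/A_k=257\cdot4^{-7}A_k\le A_k/32$. All blocks together thus contribute at most $V/32$. The subsidy of a step is at most $2A$, so Lemma 6(a) gives $U\le V/16+AY_2$ with a light $Y_2$. Hence

$$\Pi-U\ge V/4-A(Y_1+Y_2).\qquad\square$$

For Lemma 9 the input is fixed. Call the sequence of trials that reach a scale its *stream*. We give each scale its own independent randomness. Then its stream is determined by the finer scales, and its run does not depend on the coarser ones.

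We cut an interval of the stream of scale $l$ into *pieces* as follows. First split it where the schedule changes its alternative. From each part, repeatedly remove the shortest prefix with advantage at least $128A_l$. These prefixes are the pieces. Each piece, and the remainder of each part, has advantage at most $129A_l$. A piece is *covered* if, just before it begins, the running block and the tokens in stock suffice to put all its trials in blocks.

**Lemma 13** *Condition on the finer scales and on the history of scale $l$ before a piece. Assume that this information determines the piece. Then a token is earned during the piece with probability at least $4^{-l}/128$. If the piece is covered, the probability is at least $1/8$.*

**Proof.** For either copy, define $\xi_i(t)$ as the signal it would receive on nominating $i$. For the slow copy these vectors are independent, with means $w_l(x_i(t)-x_0(t))/2$. On a covered piece the same holds for the fast copy, with $1-w_l\ge1/2$ in place of $w_l$. In both cases the means for the alternative of the schedule sum to at least 32 times the prize. Lemma 12 gives the probabilities $w_l\pi_l/8=4^{-l}/128$ and $1/8$. $\square$

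**Proof of Lemma 9.** Choose $k\ge0$ with $4^{k-1}<\sigma\le4^k$, so that $\operatorname{adv}(W)\ge C2^{k-1}A$. If $k>m-7$, this is at least $Cn/128$, which is impossible for $C>128$. So scale $k$ exists. We show that the finer scales either collect the profit themselves or leave enough advantage for scale $k$.

*Step 1: the finer scales.* Reveal the runs during $W$ of the scales $l>k$, the finest first and each in the order of time. Let $V'$ be their total contribution to $V$ at the end of $W$, including tokens earned before $W$.

Let $G_l$ be the advantage of the stream of scale $l$ within $W$, and $H_l$ the advantage of the part that lies in blocks. A trial outside the blocks is passed on with probability $1-w_l$. Therefore

$$G_{l-1}=(1-w_l)(G_l-H_l)+\varepsilon_l, \tag{7}$$

where $\varepsilon_l$ is a sum of martingale differences with $\mathbf E\,\varepsilon_l^2\le w_ln$. Thus $\mathbf E\sum_l|\varepsilon_l|\le4A$, and $\sum_l|\varepsilon_l|\le16A$ with probability at least $3/4$.

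Let $b_l$ be the number of blocks of scale $l$ that meet $W$. Cut their intersections with $W$ into pieces, and let $q_l$ be the number of these pieces. Then

$$H_l\le129A_l\,(q_l+b_l+\sigma).$$

Each block costs a token, so $\sum_{l>k}A_lb_l\le V'$. Also $\sum_{l>k}A_l\sigma\le2^kA$.

Each piece is determined before it begins and is covered. Assign to it the value $2^{-l}$ if a token is earned in it, and 0 otherwise. By Lemmas 13 and 6(a), applied in the order of revelation, with probability at least $1-e^{-2}$ we have

$$\sum_{l>k}A_lq_l\le16V'+32A.$$

Now iterate (7), using $\prod_l(1-w_l)\ge1/2$. With probability at least $1/2$, either $V'\ge\The A$ and we are done, or

$$G_k\ge C2^{k-2}A-16A-129\,(17\Theta+32+2^k)A. \tag{8}$$

Condition on a run of the finer scales that satisfies (8). Cut the stream of scale $k$ within $W$ into pieces. There are at least $G_k/(129A_k)-\sigma$ of them. Since $2^kA=4^kA_k$, we can choose $C$, depending only on $\Theta$, so that there are at least

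$$q=4^{k+11}\lceil\Theta\rceil$$

pieces. We keep the first $q$.

*Step 2: a token at a good moment.* Number the trials of this stream within $W$ consecutively. Let $t_a$ be the last position of piece $a$, and $t_0=0$. The numbers $1-64(t_a-t_{a-1})/\tau_k$ are at most 1, and their sum is at least

$$q-64n/\tau_k=q-4^{k+10}\ge q/2.$$

By Lemma 1 there are $q/2$ pieces $a$ with

$$t_{a+b}-t_{a-1}<(b+1)\,\tau_k/64\qquad\text{for all }0\le b\le q-a. \tag{9}$$

Call the first $q/4$ of them *good*. Each good piece is followed by at least $q/4$ further pieces. By Lemma 13, a token is earned in some good piece with probability at least $1-\exp(-q4^{-k}/512)\ge1/2$. Let $a$ be the first such piece, and condition on the history of scale $k$ up to its end.

*Step 3: the blocks sustain themselves.* For $b=1,\dots,q/4$, let $X_b=1$ if piece $a+b$ earns a token or is not covered, and $X_b=0$ otherwise. By Lemma 13 each $X_b$ has conditional mean at least $1/8$. By Lemma 6(a), with probability at least $1-e^{-1}$,

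$$X_1+\dots+X_b\ge b/16-1\qquad\text{for all }b. \tag{10}$$

On this event we show by induction on $b$ that blocks run without a gap, from the trial after the token in piece $a$ up to position $t_{a+b}$, and that pieces $a+1,\dots,a+b$ are covered. As long as there is no gap, $g$ tokens earned from that token on keep blocks running at least up to position $t_{a-1}+g\tau_k$. For $b=0$ the claim thus follows from (9).

Suppose that the claim holds for $b-1$. By (10), the number of these tokens earned before piece $a+b$ is

$$g\ge\max\{1,(b-1)/16\}\ge(b+1)/64.$$

By (9) they last beyond position $t_{a+b}$, which completes the induction.

Since all these pieces are covered, (10) shows that scale $k$ earns at least $q/64$ tokens. Their value is $qA_k/64\ge\Theta A$. The three steps together succeed with probability at least $1/8$. $\square$

## 5. Conclusion

For oblivious rewards, and in the range of Proposition 4, the best regret that can be guaranteed with probability $1-\delta$ has order $\sqrt{KT(S+\ln(1/\delta))}$. Not knowing $S$ costs only a constant factor. The exponential tail comes from Lemma 9, which gives the algorithm a new chance in every window, however the earlier windows went.

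Our constants are very large, and we have not tried to reduce them. We also do not know whether the tail in Theorem 3(a) is optimal when both $y$ and $S$ are much larger than $L$.

## Appendix A. Proofs of Lemma 7 and Proposition 4

**Proof of Lemma 7.** Write $\ell_i(t)=1-x_i(t)$. The function $\phi$ is convex and decreases from $\infty$ to 0. So $\lambda_t$ exists and lies between 0 and $\max_i\hat\ell_i(t)$. In particular, an alternative with a positive estimate does not gain probability. Hence

$$g_t:=\sum_ip_i(t+1)\hat\ell_i(t)\in[0,2].$$

Initially $D_i<1$. The value $D_i$ increases only when $p_i(t)\ge1/A$, and then by at most 1. So at all times $0<D_i\le\operatorname{arsinh}\sqrt{A/K}+1\le m+3$.

The function $\coth(D)/K$ is convex with derivative $-\phi(D)$. Let $\Phi_t=\sum_i\coth(D_i)/K$ at the start of trial $t$. Then

$$\Phi_t=\frac1K\sum_i\sqrt{1+Kp_i(t)}\in[1,\sqrt2],$$

and convexity gives $\Phi_t\ge\Phi_{t+1}+(g_t-\lambda_t)/A$. Thus $\sum_tg_t\le\sum_t\lambda_t+A$.

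On a segment with alternative $i$, the update rule shows that $\sum_t(\lambda_t-\hat\ell_i(t))$ is at most $A$ times the value of $D_i$ at the start of the segment. Summing over the segments in $E$,

$$\sum_{t\in E}g_t\le\sum_{t\in E}\hat\ell_{j(t)}(t)+2A+(m+3)sA. \tag{11}$$

Since $\phi$ is convex and $\phi'(D)=-2\phi(D)\coth D$, we have

$$p_i(t+1)\ge p_i(t)\big(1-2\hat\ell_i(t)\coth(D_i)/A\big).$$

The definition of the estimates gives $p_i(t)\,\mathbf E_t\hat\ell_i(t)\ge p_i(t)\ell_i(t)-2/A$ and $p_i(t)\,\mathbf E_t\hat\ell_i(t)^2\le2$. Therefore

$$\mathbf E_tg_t\ge\sum_ip_i(t)\ell_i(t)-\frac{2K}A-\frac{4K\Phi_t}A\ge1-x_0(t)-\frac{8K}A.$$

With (11) and $Kn=A^2$ we obtain

$$\operatorname{adv}(E)\le10A+(m+3)sA+\sum_{t\in E}(\mathbf E_tg_t-g_t)+\sum_{t\in E}\big(\hat\ell_{j(t)}(t)-\ell_{j(t)}(t)\big).$$

By Lemma 6(b), the first sum is at most $A$ times a light variable.

For the second sum let $i=j(t)$ and $z=1/(1+Ap_i(t)/2)$. For $\ell\in[0,1]$,

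$$e^{\ell z}\le1+\frac{\ell z}{1-z}=1+\frac{2\ell}{Ap_i(t)}.$$

Base observes alternative $i$ with probability $p_i(t)/2$. So $\mathbf E_t\,e^{\hat\ell_i(t)/A}\le1+\ell_i(t)/A\le e^{\ell_i(t)/A}$. By the maximal inequality for supermartingales, the second sum exceeds $Ay$ with probability at most $e^{-y}$. It is therefore also at most $A$ times a light variable. $\square$

**Proof of Proposition 4.** It suffices to prove the orders $\sqrt{KT\ln(1/\delta)}$ and $\sqrt{KTS}$ separately.

The first is Theorem 1 of Gerchinovitz and Lattimore (2016). For $\delta$ below an absolute constant and $T$ above an absolute multiple of $K\ln(1/\delta)$, it gives for every algorithm a reward sequence with $\mathbf P\{R_1(T)\ge c\sqrt{KT\ln(1/\delta)}\}\ge\delta$. Moreover $R_S(T)\ge R_1(T)$.

For the second we repeat the construction of Auer et al. (2002) on $S$ periods of length $n=\lfloor T/S\rfloor\ge K$, with zero rewards afterwards. In each period choose a good alternative uniformly and independently. Let $\epsilon=\sqrt{K/n}/8$, and let the $U_t$ be independent and uniform on $[0,1]$. The good alternative pays $\mathbf 1\{U_t\le1/2+\epsilon\}$, and all others pay $\mathbf 1\{U_t\le1/2\}$.

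By Pinsker's inequality, as in Auer et al. (2002, Appendix A), the expected number of choices of the good alternative in a period is at most

$$\frac nK+\frac n2\sqrt{-\frac nK\ln(1-4\epsilon^2)}\le\frac{3n}4.$$

Let $R$ be the regret against the schedule of good alternatives, and $\mu=\epsilon Sn\ge1/4$. Then $\mathbf E\,R\ge\mu/4$. Also, $R$ lies between 0 and a binomial variable with mean $\mu$, so $\mathbf E\,R^2\le\mu^2+\mu\le5\mu^2$.

The Paley–Zygmund inequality gives $\mathbf P\{R\ge\mu/8\}\ge1/320$. Since $\mu\ge\sqrt{KTS}/12$, fixing a suitable outcome of the rewards completes the proof. $\square$
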